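# Regular polygons and the dimension-free threshold for a nonlinear viscosity term in equilibrium and fixed point iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which nonlinear Lipschitzian mappings $U$ can serve as the viscosity term in the method of Bnouhachem, Al-Homidan and Ansari for equilibrium and hierarchical fixed point problems. To each Lipschitzian mapping $g$ of a real Hilbert space $H$ we attach a number $w(g)$, computed from the values of $g$ on pairs of points and on regular polygons. Let $\widehat w(g)$ be the supremum of these numbers over the finite direct sums $g\oplus\dots\oplus g$. Assume the usual control conditions, and let the ratio of the relaxation parameter to the step size tend to $\kappa\in[0,\infty)$. Let $\rho$ be the weight of $U$ and $\mu\eta$ the modulus of the strongly monotone term. We prove that the method converges strongly for all data if $\widehat w(\rho U+\kappa I)<\mu\eta+\kappa$, and that it fails for some data and some starting index if $w(\rho U+\kappa I)>\mu\eta+\kappa$. Hence, for every Lipschitzian $U$, the number $\widehat w$ is the exact threshold for convergence in all the powers $H^m$ at once. We also prove that $w$ is the exact threshold in $H$ itself when $\dim H\le2$ or $U$ is a superposition operator on $L^2$. The case of equality is not decided.

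**MSC:** Primary 47H09; 47J25; secondary 47J20; 49J40

**Keywords:** equilibrium problems; fixed point problems; viscosity approximation; regular polygons; multipliers

## 1 Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A bifunction $F_1:C\times C\to\mathbb R$ defines the equilibrium problem [1] of finding $x\in C$ with

$$F_1(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $\mathrm{EP}(F_1)$ for its solution set, and $\mathrm{Fix}(T)$ for the fixed point set of a nonexpansive mapping $T:C\to C$.

Building on the anchored iteration of Halpern [2] and Wittmann [3], Moudafi [4] and Xu [5] studied the viscosity method

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n,\tag{1.2}$$

in which $f$ is a contraction. Suzuki [6] allowed Meir–Keeler contractions. The method was merged with Yamada's hybrid steepest descent method [7] in [8–10], with equilibrium resolvents in [11], and with a second nonexpansive mapping $S$, coming from hierarchical fixed point problems, in [12].

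In 2014, Bnouhachem, Al-Homidan and Ansari [13] combined these ingredients in the scheme

$$u_n=T_{r_n}x_n,\qquad y_n=\beta_nSx_n+(1-\beta_n)u_n,$$
$$x_{n+1}=P_C\big[\alpha_n\rho Ux_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu F)Ty_n\big].\tag{1.3}$$

Here $T_r$ is the resolvent of $F_1$, the mapping $U$ is $\tau$-Lipschitzian, and $F$ is $L_F$-Lipschitzian and $\eta$-strongly monotone. Under control conditions recalled in Section 3 and the restrictions

$$0<\mu<2\eta/L_F^2,\qquad\rho\tau<\nu:=1-\sqrt{1-\mu(2\eta-\mu L_F^2)},\tag{1.4}$$

they proved strong convergence to the unique $z\in\Omega:=\mathrm{Fix}(T)\cap\mathrm{EP}(F_1)$ satisfying

$$\langle\rho Uz-\mu Fz,x-z\rangle\le0,\quad\forall x\in\Omega.\tag{1.5}$$

In all these results, the Lipschitz constant of the viscosity term is at most the modulus of the strongly monotone term. The recent sharp conditions of Sulaver [14] concern $r_n$ and also assume a contraction. Yet (1.5) is uniquely solvable whenever $\mu F-\rho U$ is strongly monotone, which is a much weaker requirement. The difficulty is that (1.3) evaluates $U$ before the nonexpansive step and $F$ after it. The term $\gamma_nx_n$, which has the same size as the step in the examples of [13], should also matter, although it does not appear in (1.4). We therefore ask: *for which nonlinear mappings $U$ does (1.3) converge, whatever the other data are?*

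In this paper we answer this question in its dimension-free form, apart from the case of equality. Definition 2.2 introduces two numbers $w(g)\le\widehat w(g)$. Suppose that $U$ is Lipschitzian on $H$, that the control conditions hold, and that $\gamma_n/\alpha_n\to\kappa<\infty$. Put $g=\rho U+\kappa I$.

- If $\widehat w(g)<\mu\eta+\kappa$, then (1.3) converges strongly for all data (Theorem 3.1).
- If $w(g)>\mu\eta+\kappa$, then there are data for which either (1.5) has two solutions, or a run started at a late index circles forever near the vertices of a regular polygon (Theorem 3.2).
- Consequently $\widehat w$ is the exact threshold for the family of all $U\oplus\dots\oplus U$ (Corollary 3.1). In $H$ itself, $w$ is the exact threshold if $\dim H\le2$ or if $U$ is a superposition operator on $L^2$ (Corollary 3.2).

In these settings, therefore, polygons are the only obstruction besides nonuniqueness. For linear $g$, the number $\widehat w(g)$ is the numerical radius of the complexification. For nonlinear $g$, it is not determined by the numerical radii of the derivatives (Example 4.3).

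The convergence proof compares the iteration with its own time shifts, using nonnegative weights found by separation. Such weights are analogous to the Zames–Falb multipliers of control theory [15]. Passing to direct sums follows the idea of Kharitenko and Scherer [16], who proved that those multipliers are exact for linear time-invariant plants after a Kronecker lifting. Their frequency-domain argument needs linearity, whereas here both $U$ and $T$ are nonlinear. Regular polygons have also been used to construct cycles of the heavy-ball method [17]. We further use three classical ideas: the asymptotic isometry of nonexpansive dynamics [18], Baillon's estimate for ergodic means [19], and perturbed Lyapunov functions [20].

## 2 Preliminaries

We first fix notation and recall some standard tools.

**Definition 2.1** For a Lipschitzian mapping $g:H\to H$, let $\mathrm{Lip}(g)$ be its least Lipschitz constant, and put

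$$\sigma(g)=\sup_{x\ne y}\frac{\langle gx-gy,x-y\rangle}{\|x-y\|^2}.$$

Let $g^{(m)}(x_1,\dots,x_m)=(gx_1,\dots,gx_m)$ on the Hilbert sum $H^m$. An *orthogonal operator* is a surjective linear isometry.

**Assumption 2.1** [1] The bifunction $F_1$ has the following properties for all $x,y,x'\in C$:

- (A₁) $F_1(x,x)=0$;
- (A₂) $F_1(x,y)+F_1(y,x)\le0$;
- (A₃) $\limsup_{t\downarrow0}F_1(tx'+(1-t)x,y)\le F_1(x,y)$;
- (A₄) $F_1(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [21] *Under Assumption 2.1, for $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ with $F_1(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $\mathrm{Fix}(T_r)=\mathrm{EP}(F_1)$ is closed and convex. Moreover (see the proof of [13, Lemma 3.2]),*

$$\|T_sx-T_rx\|\le|1-s/r|\,\|x-T_rx\|,\quad s,r>0.$$

**Lemma 2.2** [22] *If $W:C\to C$ is nonexpansive, $y_n\in C$, $y_n\rightharpoonup y$ and $y_n-Wy_n\to0$, then $Wy=y$.*

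**Lemma 2.3** [23] *Let $\xi_n\ge0$ and $\xi_{n+1}\le(1-t_n)\xi_n+s_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\sum|s_n|<\infty$. Then $\xi_n\to0$.*

**Lemma 2.4** *Let $X\subset H$ be finite, and let $B:X\to H$ satisfy $\langle Bx-By,x-y\rangle>\ell\|x-y\|^2$ for $x\ne y$. Then $B$ has a Lipschitzian extension to $H$ such that $B-\ell I$ is monotone.*

*Proof* For small $t>0$, the mapping $I-t(B-\ell I)$ is nonexpansive on $X$. By the Kirszbraun–Valentine theorem [22], it has a nonexpansive extension $V:H\to H$. Take $B=\ell I+(I-V)/t$. □

**Lemma 2.5** *Given $J\ge1$ and $\varepsilon>0$, there is $t>0$ with the following property. If $d_0,\dots,d_J$ lie in the unit ball of $H$ and*

$$|\langle d_i,d_j\rangle-\langle d_{i+1},d_{j+1}\rangle|\le t,\quad0\le i,j<J,$$

*then some orthogonal operator $Q$ satisfies $\|d_j-Q^jd_0\|\le\varepsilon$ for $0\le j\le J$.*

*Proof* Suppose there are counterexamples with $t\to0$. After applying orthogonal operators, we may place them all in one subspace $E$ of dimension $\min\{\dim H,J+1\}$. A subsequence converges to some $(d_j^*)$. The assignment $d_j^*\mapsto d_{j+1}^*$, $j<J$, preserves inner products. It therefore extends to an orthogonal operator $Q$ of $E$, and then of $H$. This $Q$ works for all late members of the subsequence, a contradiction. □

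We now introduce the two constants. For an $N$-periodic sequence $p=(p_j)_{j\in\mathbb Z}$, put

$$a_k(p)=\sum_{j=0}^{N-1}\langle gp_{j+k}-gp_j,\;p_{j+k+1}-p_{j+1}\rangle,\qquad b_k(p)=\sum_{j=0}^{N-1}\|p_{j+k}-p_j\|^2.$$

For sequences in $H^m$, we use $g^{(m)}$ in place of $g$. Shifting the index of summation gives

$$a_k(p)=\sum_{j=0}^{N-1}\langle gp_j,\;2p_{j+1}-p_{j+1+k}-p_{j+1-k}\rangle,\qquad a_k=a_{N-k},\quad b_k=b_{N-k}.\tag{2.1}$$

**Definition 2.2** A *regular polygon* is a periodic sequence $p_j=c+Q^jv$, with $Q$ orthogonal and least period $N\ge2$. It need not be planar or convex. Define

$$w(g)=\max\Big\{\sigma(g),\ \sup_{p}\ \min_{0<k<N}\frac{a_k(p)}{b_k(p)}\Big\},\qquad\widehat w(g)=\sup_{m\ge1}w(g^{(m)}),$$

where $p$ ranges over the regular polygons in $H$.

**Lemma 2.6** *Let $g:H\to H$ be Lipschitzian.*

(i) *$w(g)\le\widehat w(g)=\widehat w(g^{(m)})\le\mathrm{Lip}(g)$ for every $m$.*

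(ii) *If an $N$-periodic sequence $p$ in some $H^m$, with $N\ge2$, satisfies $a_k(p)>\ell b_k(p)$ for $0<k<N$, then $\widehat w(g)>\ell$.*

(iii) *If the operator $Q$ of a regular polygon acts as a rotation on a plane containing $v$, then*

$$\frac{a_k(p)}{b_k(p)}=\frac1{N\|v\|^2}\sum_{j=0}^{N-1}\langle gp_j,Q^{j+1}v\rangle,\quad0<k<N.$$

(iv) *$\mathrm{Lip}(g)\le2w(g)$. If $\dim H=2$, the symmetric and skew parts of each derivative of $g$ have norm at most $w(g)$.*

(v) *If $H=L^2([0,1];H_0)$ for a real Hilbert space $H_0$, and $(gx)(t)=g_0(x(t))$ with $g_0$ Lipschitzian, then $w(g)=\widehat w(g)=\widehat w(g_0)$.*

*Proof* (i) Appending a constant coordinate shows that $w(g^{(m)})$ is nondecreasing in $m$. Also $(g^{(m)})^{(m')}=g^{(mm')}$. The last inequality follows from the Cauchy–Schwarz inequality.

(ii) The strict inequalities force $b_k(p)>0$, so the least period is $N$. The points $P_j=(p_j,\dots,p_{j+N-1})\in H^{mN}$ form a regular polygon for the cyclic shift of the $N$ blocks. We have $a_k(P)=Na_k(p)$ and $b_k(P)=Nb_k(p)$.

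(iii) If the angle is $\theta$, then $2I-Q^k-Q^{-k}=(2-2\cos k\theta)I$ on the plane. Apply (2.1).

(iv) The number $\sigma(g)$ and the polygons of period two give

$$|\langle gx-gy,x-y\rangle|\le w(g)\|x-y\|^2.$$

This settles dimension one. In dimension two, it bounds the symmetric part of a derivative. Small squares about a point of differentiability, traversed in both directions, bound the skew part. Rademacher's theorem then gives $\mathrm{Lip}(g)\le2w(g)$. In general, given $x$ and $y$, choose a plane $E$ containing $x-y$ and $gx-gy$. Apply the planar case to the mapping $u\mapsto P_Eg(y+u)$ on $E$, whose constant $w$ is at most $w(g)$.

(v) Clearly $\sigma(g)=\sigma(g_0)$. On the step functions with $m$ equal steps, $g$ is $g_0^{(m)}$, up to a rescaling of the norm. Hence $w(g)\ge\widehat w(g_0)$. Conversely, suppose a regular polygon in $H$ satisfies $a_k>\ell b_k$ for $0<k<N$. These inequalities persist when its vertices are approximated closely by such step functions, so $\widehat w(g_0)>\ell$ by (ii). Thus $w(g)=\widehat w(g_0)$. Applying this to $g_0^{(m)}$ and using (i), we get $w(g^{(m)})=\widehat w(g_0)$ for all $m$. □

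## 3 The iterative method and its convergence threshold

Fix $\rho\ge0$, $\mu,\eta>0$ and a Lipschitzian mapping $U:H\to H$. By *data* we mean:

- a nonempty closed convex set $C\subset H$ and a bifunction $F_1$ satisfying Assumption 2.1;
- nonexpansive mappings $S,T:C\to C$ with $\Omega=\mathrm{Fix}(T)\cap\mathrm{EP}(F_1)\neq\emptyset$;
- a Lipschitzian $\eta$-strongly monotone mapping $F:C\to H$.

**Algorithm 3.1** [13] Choose an index $n_0$ and a point $x_{n_0}\in C$, and apply (1.3) for $n\ge n_0$. The fixed sequences $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\in[0,1)$ and $r_n>0$ satisfy:

- (a) $\gamma_n\to0$;
- (b) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (c) $\beta_n/\alpha_n\to0$;
- (d) $\{\alpha_n\}$, $\{\beta_n\}$ and $\{\gamma_n\}$ have bounded variation;
- (e) $\{r_n\}$ has bounded variation and $\liminf r_n>0$.

We call $U$ *admissible in $H$* if, for all data, (1.5) has a unique solution and every run of Algorithm 3.1 converges strongly to it.

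**Remark 3.1** We do not impose (1.4). Replacing $(\alpha_n,\rho,\mu)$ by $(\alpha_n/t,t\rho,t\mu)$ leaves (1.3) unchanged. Letting $t\downarrow0$ shows that the restriction on $\mu$ is only a normalization (compare [24, Remark 2.3]), and that (1.4) amounts to $\rho\tau<\mu\eta$. By Lemma 2.6(i), this case is contained in Theorem 3.1 with $\kappa=0$. A mapping $U$ given only on $C$ can first be extended to $H$ with the same Lipschitz constant. As in [13], condition (c) prevents $S$ from influencing the limit.

For a Lipschitzian $g:H\to H$ and a real number $\ell$, write

$$\psi(x,y;x',y')=\langle gx-gy,x'-y'\rangle-\ell\|x-y\|^2.$$

**Definition 3.1** The pair $(g,\ell)$ has *property* (M) if, for every $z\in H$, there are integers $N,K\ge1$, weights $\omega_1,\dots,\omega_K\ge0$ and $\delta>0$ such that

$$\frac1N\sum_{j=0}^{N-1}\Big[\psi(p_j,z;p_{j+1},z)+\sum_{k=1}^K\omega_k\psi(p_{j+k},p_j;p_{j+k+1},p_{j+1})\Big]\le-\delta\|v\|^2\tag{3.1}$$

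whenever $p_j=z+Q^jv$, with $v\in H$ and $Q$ orthogonal. These sequences need not be periodic.

The first two lemmas turn the absence of bad polygons into property (M).

**Lemma 3.1** *If $\widehat w(g)<\ell$, then $(g,\ell)$ has property* (M).

*Proof* Replacing $g$ by $g(z+\cdot)-gz$, we may assume $z=0$ and $g0=0$. Put $L=\mathrm{Lip}(g)$. For a nonzero finitely supported sequence $d=(d_j)_{j\in\mathbb Z}$ in $H$, let $\|d\|^2=\sum\|d_j\|^2$ and

$$R_d(k)=\|d\|^{-2}\sum_j\langle d_j,d_{j+k}\rangle,\qquad X_d(k)=\|d\|^{-2}\sum_j\langle gd_j,d_{j+k}\rangle.$$

Let $\mathcal K$ be the closure of the set of pairs $(R_d,X_d)$ in the compact product $[-1,1]^{\mathbb Z}\times[-L,L]^{\mathbb Z}$.

The set $\mathcal K$ is convex. Indeed, place $i$ copies of $d$ and $i'$ copies of $d'$ farther and farther apart. The resulting pairs tend to the convex combination with weights proportional to $i\|d\|^2$ and $i'\|d'\|^2$, and such weights are dense.

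On $\mathcal K$ consider the continuous affine functions

$$\bar a_k=2X(1)-X(1+k)-X(1-k),\qquad\bar b_k=2-2R(k),$$
$$e_0=X(1)-\ell,\qquad e_k=\bar a_k-\ell\bar b_k\quad(k\ge1).$$

At $(R_d,X_d)$ we have

$$\|d\|^2e_0=\sum_j\psi(d_j,0;d_{j+1},0),\qquad\|d\|^2e_k=\sum_j\psi(d_{j+k},d_j;d_{j+k+1},d_{j+1}).\tag{3.2}$$

We claim that no point of $\mathcal K$ satisfies $e_k\ge0$ for all $k\ge0$. Suppose $(R,X)$ does, and fix $\ell'$ with $\widehat w(g)<\ell'<\ell$. The inequality $X(1)\le\sigma(g)+L\bar b_1^{1/2}$ holds for every $d$, and hence on $\mathcal K$. Since $X(1)\ge\ell>\sigma(g)$, we get $\bar b_1>0$.

Let $d$ run through a sequence along which $(R_d,X_d)\to(R,X)$, and let $D_t=(d_{i+t})_{i\in\mathbb Z}$. Any finite number of the $D_t$ can be viewed as points of one space $H^m$. With $g$ acting coordinatewise,

$$\langle D_s,D_t\rangle=\|d\|^2R_d(t-s),\qquad\langle gD_s,D_t\rangle=\|d\|^2X_d(t-s).$$

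*Case 1: $\bar b_N=0$ for some $N\ge1$.* Take the least such $N$, so that $N\ge2$. Let $p$ be $N$-periodic with $p_t=D_t$ for $0\le t<N$. For $0\le t<2N$,

$$\|p_t-D_t\|^2\le\|d\|^2(2-2R_d(N))=o(\|d\|^2).$$

Therefore, for $0<k<N$,

$$\frac{a_k(p)-\ell'b_k(p)}{N\|d\|^2}\to\bar a_k-\ell'\bar b_k\ge(\ell-\ell')\bar b_k>0.$$

This contradicts Lemma 2.6(ii).

*Case 2: $\bar b_k>0$ for all $k\ge1$.* Fix an integer $s\ge1$. Let $p$ be $4s$-periodic, with $p_t=D_t$ for $0\le t<s$ and $p_t=0$ for $s\le t<4s$. Put $t_k=\max\{s-|k|,0\}$. For $|k|\le2s+1$,

$$\sum_{j=0}^{4s-1}\langle gp_j,p_{j+k}\rangle=\|d\|^2t_kX_d(k),\qquad\sum_{j=0}^{4s-1}\langle p_j,p_{j+k}\rangle=\|d\|^2t_kR_d(k).$$

So, for $1\le k\le2s$, the quotients $a_k(p)/\|d\|^2$ and $b_k(p)/\|d\|^2$ tend to

$$a_k'=2t_1X(1)-t_{k+1}X(1+k)-t_{k-1}X(1-k),\qquad b_k'=t_k\bar b_k+2(s-t_k).$$

Consecutive $t_k$ differ by at most one, and $t_0=s$. Hence

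$$a_k'\ge t_k\bar a_k+2(s-t_k)X(1)-4L\ge\ell b_k'-4L.$$

Now $b_k'=\max\{s-k,0\}\,\bar b_k+2\min\{k,s\}$, and every $\bar b_k$ is positive. Thus $\min_{k\ge1}b_k'\to\infty$ as $s\to\infty$. Choose $s$ so that this minimum exceeds $4L/(\ell-\ell')$. For $d$ late in the sequence, we then have $a_k(p)>\ell'b_k(p)$ for $1\le k\le2s$. By (2.1), the same holds for $0<k<4s$. This again contradicts Lemma 2.6(ii), and the claim follows.

By compactness, there is $K\ge1$ such that the image of $\mathcal K$ under $(e_0,\dots,e_K)$ misses the nonnegative orthant. This image is compact and convex. Strict separation gives weights $\omega_0,\dots,\omega_K\ge0$ with $\max_{\mathcal K}\sum\omega_ke_k<0$. Increasing $\omega_0$ slightly and normalizing, we obtain

$$e_0+\sum_{k=1}^K\omega_ke_k\le-2\delta\quad\text{on }\mathcal K$$

for some $\delta>0$.

Finally, for $v\neq0$, apply this to $d_j=Q^jv$ for $0\le j<N$ and $d_j=0$ otherwise. Here $\|d\|^2=N\|v\|^2$. The sums (3.2) differ from those in (3.1) for at most $2K+2$ values of $j$. Each value of $\psi$ involved has modulus at most $4(L+|\ell|)\|v\|^2$. Hence (3.1) holds for all large $N$, uniformly in $Q$ and $v$. □

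**Lemma 3.2** *If $\dim H\le2$ and $w(g)<\ell$, then $(g,\ell)$ has property* (M).

*Proof* Write $w=w(g)$, $L=\mathrm{Lip}(g)$ and $p_j=z+Q^jv$. We first show that for each $\varepsilon>0$ there is $N$, independent of $Q$ and $v$, with

$$\frac1N\sum_{j=0}^{N-1}\langle gp_{j+1}-gp_j,p_{j+2}-p_{j+1}\rangle\le w\|Qv-v\|^2+\varepsilon\|v\|^2.\tag{3.3}$$

If $Q^N=I$, this holds with $\varepsilon=0$. Indeed, $p$ is then constant, or has period two, or is a regular polygon generated by a rotation. In the last case $a_1/b_1=\min_ka_k/b_k\le w$ by Lemma 2.6(iii).

Take $N=s!$ with $s\ge2$. The preceding observation covers dimension one and all reflections. Let $Q$ be a rotation. By Dirichlet's approximation theorem, there are $q\le s$ and a rotation $Q'$ with $(Q')^q=I$ and $\|Q-Q'\|\le2\pi/(qs)$. Split the sum into blocks of length $q$. In the block starting at $i$, replace $p_{i+j}$ by $z+(Q')^jQ^iv$ for $0\le j\le q+1$. Each point moves by at most $4\pi\|v\|/s$, and the finite-order case applies to the new block. The error in (3.3) is therefore at most a constant times $L\|v\|^2/s$. This proves (3.3).

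Put $\Delta=\ell-w>0$. Since $\sigma(g)\le w$,

$$\psi(p_j,z;p_{j+1},z)\le-\Delta\|v\|^2+L\|v\|\|Qv-v\|\le-\frac\Delta2\|v\|^2+\frac{L^2}{2\Delta}\|Qv-v\|^2.$$

Take $K=1$ and $\omega_1=L^2/(2\Delta^2)$, and choose $\varepsilon$ with $\omega_1\varepsilon\le\Delta/4$. Then (3.3) gives (3.1) with $\delta=\Delta/4$. □

We now turn to the iteration. Let $0\le\kappa<\infty$ satisfy $\kappa\le\liminf\gamma_n/\alpha_n$, and put

$$f=\rho U,\quad A=\mu F,\quad\lambda=\mu\eta,\quad g=f+\kappa I,\quad\ell=\lambda+\kappa.$$

In the next two lemmas we assume that $\sigma(g)<\ell$ and that $(g,\ell)$ has property (M). Then $G=A-f$ is Lipschitzian and strongly monotone on $C$, so (1.5) has a unique solution $z$. Fix $N$, $K$, $\omega_k$ and $\delta$ as in (3.1) for this $z$.

Let $r=\lim r_n>0$ and $W=TT_r$. If $Wx=x$, then

$$\|x-z\|^2\le\|T_rx-z\|^2\le\|x-z\|^2-\|x-T_rx\|^2.$$

It follows that $\mathrm{Fix}(W)=\Omega$. Define

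$$\Phi(x,y;x',y')=\langle fx-fy,x'-y'\rangle-\lambda\|x'-y'\|^2-\frac\kappa2\|(x-y)-(x'-y')\|^2,$$

$$\varphi(x)=\Phi(x,z;Wx,z)+\sum_{k=1}^K\omega_k\Phi(W^kx,x;W^{k+1}x,Wx).$$

We shall use two elementary facts about $\Phi$.

- (Φ1) $\Phi=\psi$ whenever $\|x-y\|=\|x'-y'\|$.
- (Φ2) If all four arguments lie within distance $R$ of $z$ and each is moved by at most $tR$, where $t\le1$, then $\Phi$ changes by at most a constant times $tR^2$.

Put $\Gamma(x)=1+\|x-z\|^2$ and $\Gamma_n=\Gamma(x_n)$. Below, $\varepsilon_n$ denotes a nonnegative null sequence and $\theta_n$ a nonnegative summable sequence. Both may change from line to line. Boundedness of $\{x_n\}$ is not assumed.

**Lemma 3.3** *For every fixed $j$,*

$$\|x_{n+j}-W^jx_n\|\le\varepsilon_n\Gamma_n^{1/2}.\tag{3.4}$$

*Moreover, $V_n=\|x_n-z\|^2+\sum_{k=1}^K\omega_k\|x_{n+k}-x_n\|^2$ satisfies*

$$V_{n+1}\le V_n+2\alpha_n\big[\varphi(x_n)-\langle Gz,Wx_n-z\rangle\big]+(\alpha_n\varepsilon_n+\theta_n)\Gamma_n.\tag{3.5}$$

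*Proof* The mapping $W_n=T(\beta_nS+(1-\beta_n)T_{r_n})$ is nonexpansive on $C$. We have $x_{n+1}=P_CY_nx_n$, where

$$Y_nx=\gamma_nx+(1-\gamma_n)W_nx+\alpha_n(fx-AW_nx).$$

All the mappings involved have linear growth, uniformly in $n$. Lemma 2.1 and conditions (a)–(e) give, uniformly for $x\in C$,

$$\|W_nx-Wx\|+\|Y_nx-Wx\|\le\varepsilon_n\Gamma(x)^{1/2},\qquad\|Y_{n+1}x-Y_nx\|\le\theta_n\Gamma(x)^{1/2}.\tag{3.6}$$

Since $Wx_n\in C$, it follows that $\|x_{n+1}-Wx_n\|\le\varepsilon_n\Gamma_n^{1/2}$. In particular $\Gamma_{n+1}/\Gamma_n$ is bounded, and (3.4) follows by induction.

For $x,y\in C$, put $d=x-y$, $e=W_nx-W_ny$ and $u=fx-fy-(AW_nx-AW_ny)$. Then $\|e\|\le\|d\|$ and $\|u\|=O(\|d\|)$. Expanding the square,

$$\begin{aligned}\|Y_nx-Y_ny\|^2={}&\gamma_n\|d\|^2+(1-\gamma_n)\|e\|^2-\gamma_n(1-\gamma_n)\|d-e\|^2\\&+2\alpha_n\langle e,u\rangle+2\alpha_n\gamma_n\langle d-e,u\rangle+\alpha_n^2\|u\|^2.\end{aligned}$$

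We have $\gamma_n(1-\gamma_n)\ge(\kappa-\varepsilon_n)\alpha_n$, and $A$ is $\lambda$-strongly monotone. Hence

$$\|Y_nx-Y_ny\|^2\le(1+\alpha_n\varepsilon_n)\|x-y\|^2+2\alpha_n\Phi(x,y;W_nx,W_ny).\tag{3.7}$$

By (c), $\|W_nz-z\|\le\beta_n\|Sz-z\|=o(\alpha_n)$. Thus $Y_nz-z=-\alpha_nGz+o(\alpha_n)$. Expand the right side of

$$\|x_{n+1}-z\|^2\le\|(Y_nx_n-Y_nz)+(Y_nz-z)\|^2$$

and use (3.6), (3.7) and (Φ2). This gives

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\alpha_n\big[\Phi(x_n,z;Wx_n,z)-\langle Gz,Wx_n-z\rangle\big]+\alpha_n\varepsilon_n\Gamma_n.$$

For $1\le k\le K$, (3.6) yields

$$\|x_{n+k+1}-x_{n+1}\|\le\|Y_nx_{n+k}-Y_nx_n\|+\theta_n\Gamma_n^{1/2}.$$

By (3.4), (3.6), (3.7) and (Φ2),

$$\|x_{n+k+1}-x_{n+1}\|^2\le\|x_{n+k}-x_n\|^2+2\alpha_n\Phi(W^kx_n,x_n;W^{k+1}x_n,Wx_n)+(\alpha_n\varepsilon_n+\theta_n)\Gamma_n.$$

The weighted sum of these inequalities is (3.5). □

Let $\mathcal Q$ be the space of functions $h:C\to\mathbb R$ for which there is a constant $M_h$ with

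$$|h(x)-h(y)|\le M_h(1+\|x-z\|+\|y-z\|)\|x-y\|,\quad\forall x,y\in C.$$

This space contains $\varphi$ and is closed under composition with $W$. Each of its members is $O(\Gamma)$.

**Lemma 3.4** *For every $\varepsilon>0$ there is $h\in\mathcal Q$ such that*

$$\varphi(x)-\langle Gz,Wx-z\rangle\le-\delta\|x-z\|^2+2\varepsilon\Gamma(x)+h(x)-h(Wx),\quad\forall x\in C.$$

*Proof* For $q\in\mathcal Q$ and $n\ge1$,

$$q-\frac1n\sum_{j=0}^{n-1}q\circ W^j=h_q-h_q\circ W,\qquad h_q=\sum_{j=0}^{n-1}\Big(1-\frac{j+1}n\Big)q\circ W^j\in\mathcal Q.\tag{3.8}$$

It is therefore enough to estimate averages of

$$q_1=\varphi+\delta\|\cdot-z\|^2\quad\text{and}\quad q_2=-\langle Gz,W(\cdot)-z\rangle.$$

For $q_1$, put $J=N+K$ and

$$\Lambda(x)=\sum_{0\le i<J}\|W^ix-z\|^2+\sum_{0\le i<j<J}\|W^ix-W^jx\|^2.$$

Then $\Lambda\in\mathcal Q$, and none of its terms increases when $x$ is replaced by $Wx$.

Suppose that $x\ne z$ and $\Lambda(x)-\Lambda(Wx)\le t\|x-z\|^2$. By polarization, the vectors $d_j=(W^jx-z)/\|x-z\|$ satisfy the hypothesis of Lemma 2.5 with $2t$ in place of $t$. The average $N^{-1}\sum_{j<N}q_1(W^jx)$ involves only the points $W^jx$ with $j\le J$. If these points are replaced by $z+Q^j(x-z)$, with $Q$ orthogonal, the resulting expression is nonpositive by (Φ1) and (3.1). By Lemma 2.5 and (Φ2), we can therefore fix $t>0$, independent of $x$, so small that the original average is at most $\varepsilon\|x-z\|^2$.

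For every $x$, the average is at most $M\|x-z\|^2$ for some constant $M$. So, in all cases,

$$\frac1N\sum_{j=0}^{N-1}q_1(W^jx)\le\varepsilon\|x-z\|^2+\frac Mt\big(\Lambda(x)-\Lambda(Wx)\big).\tag{3.9}$$

The average of $q_2$ over $n$ steps is $-\langle Gz,y-z\rangle$, where $y=n^{-1}\sum_{j=1}^nW^jx$. Note that $\|y-z\|\le\|x-z\|$. If $\|x-z\|\ge\|Gz\|/\varepsilon$, this average is at most $\varepsilon\|x-z\|^2$. For the remaining $x$, we use

$$\|y-Wy\|^2+\frac1n\sum_{j=1}^n\|W^jx-y\|^2=\frac1n\sum_{j=1}^n\|W^jx-Wy\|^2\le\frac1n\sum_{j=0}^{n-1}\|W^jx-y\|^2.$$

It gives $\|y-Wy\|^2\le4\|x-z\|^2/n$. By Lemma 2.2, weak compactness and (1.5), there is $n$ such that $-\langle Gz,y-z\rangle\le\varepsilon$ for all these $x$. For this $n$, the average of $q_2$ is at most $\varepsilon\Gamma(x)$ throughout $C$. Combining this with (3.8) and (3.9) proves the lemma. □

**Theorem 3.1** *Let $U:H\to H$ be Lipschitzian, let* (a)–(e) *hold, and let $\kappa\in[0,\infty)$ satisfy $\kappa\le\liminf\gamma_n/\alpha_n$. Assume one of the following:*

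(i) $\widehat w(\rho U+\kappa I)<\mu\eta+\kappa$;

(ii) $\dim H\le2$ *and* $w(\rho U+\kappa I)<\mu\eta+\kappa$.

*Then $U$ is admissible in $H$. For all data, $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ converge strongly to the unique solution of* (1.5).

*Proof* In both cases $\sigma(g)<\ell$, and property (M) holds by Lemma 3.1 or Lemma 3.2. Put $c=1+4\sum\omega_k$ and fix $0<\varepsilon<\delta/(10c)$. Take $h$ from Lemma 3.4, and set

$$E_n=V_n+2\alpha_nh(x_n).$$

By (3.4) and (d),

$$|h(x_{n+1})-h(Wx_n)|\le\varepsilon_n\Gamma_n,\qquad|\alpha_{n+1}-\alpha_n|\,|h(x_{n+1})|\le\theta_n\Gamma_n.$$

Lemmas 3.3 and 3.4 therefore give

$$E_{n+1}\le E_n-2\delta\alpha_n\|x_n-z\|^2+(4\varepsilon\alpha_n+\alpha_n\varepsilon_n+\theta_n)\Gamma_n.\tag{3.10}$$

Also $\|x_{n+k}-x_n\|\le2\|x_n-z\|+\varepsilon_n\Gamma_n^{1/2}$ by (3.4), so

$$\|x_n-z\|^2-\varepsilon_n\Gamma_n\le E_n\le c\|x_n-z\|^2+\varepsilon_n\Gamma_n.\tag{3.11}$$

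Let $\xi_n=1+E_n$. For large $n$, (3.11) gives $\Gamma_n\le2\xi_n$. Inserting this and the upper bound in (3.11) into (3.10), we obtain for large $n$

$$\xi_{n+1}\le\Big(1-\Big(\frac{2\delta}c-10\varepsilon\Big)\alpha_n\Big)\xi_n+\frac{2\delta}c\alpha_n+\theta_n\xi_n.$$

Put $b=\delta/(\delta-5c\varepsilon)$. Then eventually $\xi_{n+1}\le(1+\theta_n)\max\{\xi_n,b\}$, so $\{\xi_n\}$ is bounded and $\sum\theta_n\xi_n$ converges. Lemma 2.3, applied to $\max\{\xi_n-b,0\}$, gives $\limsup\xi_n\le b$. By (3.11),

$$\limsup_{n\to\infty}\|x_n-z\|^2\le\frac{5c\varepsilon}{\delta-5c\varepsilon}.$$

The constants $c$ and $\delta$ do not depend on $\varepsilon$, so $x_n\to z$. Finally, $\|u_n-z\|\le\|x_n-z\|$ and $\beta_n\to0$, so $u_n\to z$ and $y_n\to z$. □

The next theorem shows that every polygon above the threshold produces a failure.

**Theorem 3.2** *Let $U:H\to H$ be Lipschitzian, let* (a)–(e) *hold, and let $\gamma_n/\alpha_n\to\kappa\in[0,\infty)$. If*

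$$w(\rho U+\kappa I)>\mu\eta+\kappa,$$

*then $U$ is not admissible in $H$. More precisely, there are data with $F_1=0$ and $S=I$ for which one of the following holds:*

(i) *$T=I$ and* (1.5) *has two solutions, both stationary for Algorithm 3.1;*

(ii) *$C$ is the convex hull of a regular polygon, $T$ is an affine isometry of $C$, and for every large $n_0$ some run has $\inf_n\|x_{n+1}-x_n\|>0$.*

*Proof* We keep the notation $f,A,\lambda,g,\ell$. Since $F_1=0$ and $S=I$, we have $y_n=u_n=x_n$.

Suppose first that $\sigma(g)>\ell$, that is, $\sigma(f)>\lambda$. Choose $x,y$ with $\langle fx-fy,x-y\rangle>\lambda\|x-y\|^2$. Lemma 2.4 gives a Lipschitzian $\lambda$-strongly monotone mapping $A$ that agrees with $f$ at $x$ and $y$. With $C=H$, $T=I$ and $F=A/\mu$, we obtain (i).

Otherwise, some regular polygon satisfies $a_k(p)>(\ell+\varepsilon)b_k(p)$ for $0<k<N$, with $\varepsilon>0$. After a translation, $p_j=Q^jv$. We may take $Q$ to be the identity on the orthogonal complement of the vertices, so that $Q^N=I$. Let $C$ be the convex hull of the vertices and let $T=Q|_C$. The centroid belongs to $\mathrm{Fix}(T)$. Put

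$$\zeta_j=Q^{-j-1}gp_j,\qquad\bar\zeta=\frac1N\sum_{j=0}^{N-1}\zeta_j,\qquad Bp_j=Q^j(\bar\zeta-\varepsilon v).$$

By (2.1), for $0<k<N$,

$$\begin{aligned}\langle Bp_{j+k}-Bp_j,p_{j+k}-p_j\rangle&=\langle\bar\zeta-\varepsilon v,(2I-Q^k-Q^{-k})v\rangle\\&=\frac{a_k(p)-\varepsilon b_k(p)}N>\ell\|p_{j+k}-p_j\|^2.\end{aligned}$$

Extend $B$ by Lemma 2.4, and let $F=(B-\kappa I)/\mu$. This mapping is Lipschitzian and $\eta$-strongly monotone.

Since $C$ is bounded, the iteration reads

$$x_{n+1}=P_C\big[Qx_n+\alpha_n(gx_n-BQx_n)+o(\alpha_n)\big].$$

Here and below, all remainders are uniform over $C$. Let $e_n=Q^{-n}x_n-v$ and $L=\mathrm{Lip}(g)+\mathrm{Lip}(B)$. As $P_C$ commutes with $Q$, we get $\|e_{n+1}-e_n\|=O(\alpha_n)$ and

$$\|e_{n+1}\|^2\le\|e_n\|^2+2\alpha_n\big[\langle\zeta_n-\bar\zeta+\varepsilon v,e_n\rangle+L\|e_n\|^2\big]+o(\alpha_n).$$

Put $s=\frac12\min_{0<k<N}\|p_k-v\|$. Each vertex satisfies

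$$\langle v,p_k-v\rangle=-\tfrac12\|p_k-v\|^2\le-s\|p_k-v\|.$$

Taking convex combinations gives $\langle v,e_n\rangle\le-s\|e_n\|$.

The periodic sequence $\zeta_n-\bar\zeta$ has mean zero, so it equals $h_n-h_{n+1}$ for some periodic sequence $\{h_n\}$. For $E_n=\|e_n\|^2+2\alpha_n\langle h_n,e_n\rangle$, we obtain

$$E_{n+1}-E_n\le2\alpha_n\big[-\varepsilon s\|e_n\|+L\|e_n\|^2+o(1)\big]+O(|\alpha_{n+1}-\alpha_n|).\tag{3.12}$$

Choose $0<t<s$ with $Lt\le\varepsilon s/2$. For large $n$, the bracket in (3.12) is negative whenever $t/2\le\|e_n\|\le t$.

Start from $x_{n_0}=p_{n_0}$, so that $e_{n_0}=0$. Suppose there is a first index $n_2$ with $\|e_{n_2}\|>t$. Let $n_1$ be the least index such that $\|e_n\|\ge t/2$ for $n_1\le n\le n_2$. Then $n_1>n_0$ and $\|e_{n_1}\|\le t/2+O(\alpha_{n_1-1})$. Summing (3.12) from $n_1$ to $n_2-1$ gives

$$t^2\le\frac{t^2}4+O\Big(\sup_{n\ge n_0}\alpha_n+\sum_{n\ge n_0}|\alpha_{n+1}-\alpha_n|\Big).$$

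This is impossible for large $n_0$. Hence $\|x_n-p_n\|\le t$ for all $n\ge n_0$, and $\|x_{n+1}-x_n\|\ge2(s-t)>0$. □

Applying the two theorems in $H^m$, and using Lemma 2.6(i), gives the dimension-free threshold.

**Corollary 3.1** *Let $U:H\to H$ be Lipschitzian, let* (a)–(e) *hold, and let $\gamma_n/\alpha_n\to\kappa\in[0,\infty)$.*

(i) *If $\widehat w(\rho U+\kappa I)<\mu\eta+\kappa$, then $U^{(m)}$ is admissible in $H^m$ for every $m$.*

(ii) *If $\widehat w(\rho U+\kappa I)>\mu\eta+\kappa$, then $U^{(m)}$ is not admissible in $H^m$ for any sufficiently large $m$.*

Theorem 3.1(ii) and Lemma 2.6(v) give two cases in which direct sums are unnecessary.

**Corollary 3.2** *Under the hypotheses of Corollary 3.1, assume that $\dim H\le2$, or that $H=L^2([0,1];H_0)$ and $(Ux)(t)=U_0(x(t))$ with $U_0$ Lipschitzian. Then $U$ is admissible in $H$ if $w(\rho U+\kappa I)<\mu\eta+\kappa$, and is not admissible in $H$ if $w(\rho U+\kappa I)>\mu\eta+\kappa$.*

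The last corollary describes the two extreme sizes of the term $\gamma_nx_n$, in an arbitrary Hilbert space.

**Corollary 3.3** *Let $U:H\to H$ be Lipschitzian, and let* (a)–(e) *hold.*

(i) *If $\gamma_n/\alpha_n\to0$ and $U$ is admissible, then $\rho\,\mathrm{Lip}(U)\le2\mu\eta$.*

(ii) *If $\gamma_n/\alpha_n\to\infty$, then $U$ is admissible if $\sigma(\rho U)<\mu\eta$, and is not admissible if $\sigma(\rho U)>\mu\eta$.*

*Proof* Part (i) follows from Theorem 3.2 and Lemma 2.6(iv). For (ii), if $\sigma(f)<\lambda$, then

$$\mathrm{Lip}(f+\kappa I)^2\le\mathrm{Lip}(f)^2+2\kappa\sigma(f)+\kappa^2<(\lambda+\kappa)^2$$

for large $\kappa$, and Theorem 3.1 applies. If $\sigma(f)>\lambda$, use the first construction in the proof of Theorem 3.2, which does not involve $\gamma_n$. □

## 4 Examples

In the following examples, $\gamma_n/\alpha_n\to0$.

**Example 4.1** Let $\phi_1,\phi_2:\mathbb R\to\mathbb R$ be arbitrary Lipschitzian functions, with least constants $\tau_1,\tau_2$, and let

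$$U(x',x'')=(\phi_1(x''),\phi_2(x')).$$

Then $\mathrm{Lip}(U)=\max\{\tau_1,\tau_2\}$. If $x-y=(d',d'')$ and $e=(e',e'')$, then

$$\langle Ux-Uy,e\rangle\le\frac{\tau_1}2(|d''|^2+|e'|^2)+\frac{\tau_2}2(|d'|^2+|e''|^2).$$

Taking $e=x-y$ bounds $\sigma(U)$, and summing over coordinates and over a period bounds every quotient $a_k/b_k$. Thus $\widehat w(U)\le(\tau_1+\tau_2)/2$.

Conversely, the symmetric and skew parts of the derivative have norms $|\phi_1'(x'')\pm\phi_2'(x')|/2$. By Lemma 2.6(iv),

$$w(U)=\widehat w(U)=\frac{\tau_1+\tau_2}2.$$

The method therefore converges for all data if $\rho(\tau_1+\tau_2)<2\mu\eta$, and fails for some data if $\rho(\tau_1+\tau_2)>2\mu\eta$. The same holds for the associated superposition operator on $L^2([0,1];\mathbb R^2)$. Taking $\tau_2=0$ shows that the factor $2$ in Corollary 3.3(i) is optimal.

**Example 4.2** Let $U$ be bounded and linear, and let

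$$\mathrm{nr}(U)=\sup_{\|\xi\|=1}|(U\xi,\xi)|$$

be the numerical radius of its complexification. Direct sums have the same numerical radius. The discrete Fourier transform gives $\sum_j\langle Ud_j,d_{j+1}\rangle\le\mathrm{nr}(U)\sum_j\|d_j\|^2$ for periodic $d$, so $\widehat w(U)\le\mathrm{nr}(U)$. The polygons $e^{ij\theta}\xi$ in $H^2=H+iH$, with $\theta/2\pi$ rational, give the reverse inequality. Hence $\widehat w(U)=w(U^{(2)})=\mathrm{nr}(U)$.

The two constants can differ. On $\mathbb R^2$, take

$$U=\begin{pmatrix}1&-1\\1&0\end{pmatrix}.$$

Here $\sigma(U)=1$, and polygons of period two give nonpositive quotients. A polygon with rotation angle $\theta$ and $N\ge3$ gives $\frac12\cos\theta+\sin\theta$. Also $\mathrm{nr}(U)^2=\max_{0\le s\le1}(s^2+4s(1-s))=4/3$. Thus

$$w(U)=\frac{\sqrt5}2<\widehat w(U)=\frac2{\sqrt3}<\mathrm{Lip}(U)=\frac{1+\sqrt5}2.$$

If $\sqrt3/2<\rho/(\mu\eta)<2/\sqrt5$, then $U$ is admissible in $\mathbb R^2$, while $U\oplus U$ is not admissible in $\mathbb R^4$.

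**Example 4.3** The nonlinear threshold cannot be found by applying the linear one to each derivative. Identify $\mathbb R^2$ with $\mathbb C$. For $x=|x|e^{i\theta}$, put

$$Ux=(\chi_1(\theta)+i\chi_2(\theta))\,x,\qquad\chi_1=\tfrac1{20}\sin4\theta,\quad\chi_2=1+\tfrac1{10}\cos4\theta.$$

This mapping is Lipschitzian. In the polar frame, its derivative at $x\ne0$ is

$$\begin{pmatrix}\chi_1&\chi_1'-\chi_2\\\chi_2&\chi_1+\chi_2'\end{pmatrix}.$$

The skew part has norm $\chi_2-\chi_1'/2=1$. The symmetric part has squared Frobenius norm $\frac18\sin^24\theta+\frac1{50}\cos^24\theta\le\frac18$. So, for $\rho=10/11$, every derivative of $\rho U$ at a nonzero point has numerical radius at most

$$\frac{10}{11}\sqrt{\frac98}<0.97.$$

However, $\rho Ux=ix$ at the four points $\pm1,\pm i$. Take $C=H$, $F_1=0$, $S=F=I$, $\mu=\eta=1$, $\gamma_n=0$ and $Tx=ix$. Algorithm 3.1 becomes (1.2) with $f=\rho U$. The run from $x_0=1$ is $x_n=i^n$, whatever the step sizes are.

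## 5 Conclusions

Under the control conditions (a)–(e) and $\gamma_n/\alpha_n\to\kappa<\infty$, we determined the dimension-free threshold for an arbitrary Lipschitzian viscosity term in the method of [13]. It is given by $\widehat w(\rho U+\kappa I)$, and beyond it the failure can always be realized on a pair of points or near a regular polygon. In dimension at most two, and for superposition operators on $L^2$, the constant $w$ gives the threshold in the original space. These thresholds concern all data at once, so a particular $F$ or $T$ may allow more.

Two questions remain open here. We have not decided the case of equality. Also, for a general $U$ in a fixed space of dimension at least three, our theorems only place the critical value of $\mu\eta+\kappa$ between $w(\rho U+\kappa I)$ and $\widehat w(\rho U+\kappa I)$. We do not know whether the lower value is always the correct one.

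## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
2. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
3. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
4. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
5. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
6. Suzuki, T: Moudafi's viscosity approximations with Meir-Keeler contractions. J. Math. Anal. Appl. **325**, 342-352 (2007)
7. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. North-Holland, Amsterdam (2001)
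8. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43-52 (2006)
9. Tian, M: A general iterative algorithm for nonexpansive mappings in Hilbert spaces. Nonlinear Anal. **73**, 689-694 (2010)
10. Ceng, LC, Ansari, QH, Yao, JC: Some iterative methods for finding fixed points and for solving constrained convex minimization problems. Nonlinear Anal. **74**, 5286-5302 (2011)
11. Takahashi, S, Takahashi, W: Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. J. Math. Anal. Appl. **331**, 506-515 (2007)
12. Yao, Y, Cho, YJ, Liou, YC: Iterative algorithms for hierarchical fixed points problems and variational inequalities. Math. Comput. Model. **52**, 1697-1705 (2010)
13. Bnouhachem, A, Al-Homidan, S, Ansari, QH: An iterative method for common solutions of equilibrium problems and hierarchical fixed point problems. Fixed Point Theory Appl. **2014**, 194 (2014)
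14. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
15. Zames, G, Falb, PL: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89-108 (1968)
16. Kharitenko, A, Scherer, CW: On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992 (2022)
17. Goujaud, B, Taylor, A, Dieuleveut, A: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
18. Dafermos, CM, Slemrod, M: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97-106 (1973)
19. Baillon, JB: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A **280**, 1511-1514 (1975)
20. Kushner, HJ, Yin, GG: Stochastic Approximation and Recursive Algorithms and Applications, 2nd edn. Springer, New York (2003)
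21. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
22. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
23. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
24. Aoyama, K, Kimura, Y: A note on the hybrid steepest descent methods. arXiv:1101.0881 (2011)
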